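\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\kb}{\mathcal{K}}
\newcommand{\ont}{\mathcal{O}}
\newcommand{\prog}{\mathcal{P}}
\newcommand{\tbox}{\mathcal{T}}
\newcommand{\abox}{\mathcal{A}}
\newcommand{\ALC}{\mathcal{ALC}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\an}[1]{\langle #1 \rangle}
\newcommand{\pr}[1]{\mathsf{#1}}
\newcommand{\lpnot}{{\sim}}
\newcommand{\heading}[1]{\medskip\noindent\textbf{#1}}

\title{The Cost of Splitting Hybrid Knowledge Bases\\ into Updatable Layers}
\author{Claude}
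\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Slota, Leite and Swift defined an update semantics for those hybrid knowledge
bases that split into ontology layers and rule layers. This restriction forbids
recursion through the ontology. We ask whether it can be circumvented by
rewriting a knowledge base, independently of its data, into one that splits. The
rewriting may use new predicates, updates, and arbitrary first-order ontologies
over predicates of arity at most two. Its rules have a bounded number of
variables and are grounded over a database with $n$ constants, which may contain
ternary relations.

For rewritings with stratified rules we prove a dichotomy. If an $\ALC$ TBox is
Datalog-rewritable, then one ontology layer suffices for every definite program.
For every other $\ALC$ TBox there is a fixed definite program that needs
$\Theta(n)$ ontology layers. The hierarchy of stratified knowledge bases by
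number of ontology layers is strict.

With unrestricted rules, every definite knowledge base has rewritings of
polynomial size with one ontology layer, to which the rules can pass
$O(n^2\log n)$ atoms. Among rewritings of polynomial size this number is optimal
for a fixed first-order ontology. Under a non-uniform nondeterministic
exponential time hypothesis, it is optimal up to a factor $\log\log n$ for a TBox
of three $\ALC$ axioms. A single knowledge base can pass only $O(n^2)$ atoms, so
the first example, and under the hypothesis the second, has no rewriting that
works for all databases.
\end{abstract}

\section{Introduction}

Hybrid MKNF knowledge bases \citep{MR10} combine a Description Logic ontology
with nonmonotonic rules. Information flows in both directions: rules supply
assertions to the ontology, and its consequences trigger further rules.

This feedback makes updates difficult, because ontologies and rules are updated
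by very different methods. \citet{SLS11,SLS15} reconciled the two methods on the
class of \emph{updatable} knowledge bases. Such a knowledge base splits into a
sequence of layers, each of which is updated either by the operator of
\citet{Win90} or by the rule update semantics of \citet{ABBL05}. Ontology layers
and rule layers may alternate any number of times, but no consequence of an
ontology layer may return to it. On this class their semantics generalises the
static MKNF semantics.

The definition of the class is syntactic, so one may hope that little is lost. If
every hybrid knowledge base could be rewritten into an updatable one, then the
semantics would apply to all of them after a preprocessing step. The following
pattern is a simple test of this hope.

\begin{example}[Sealed Files]\label{ex:files}
An agency keeps a sealed file of assertions for each shipment. Some files are
open from the start. Any other file is opened once the shipment is known to belong
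to a concept $A$, say that of suspicious shipments, and its contents then become
available to an ontology $\ont$. The database atom $\pr{In}_Q(x,\bar y)$ says that
the file of $x$ contains the assertion $Q(\bar y)$. The knowledge base
$\kb(\ont,A)$ consists of $\ont$ and the rules
\begin{align*}
\pr{Open}(x) &\leftarrow \pr{Start}(x). &
Q(\bar y) &\leftarrow \pr{Open}(x),\pr{In}_Q(x,\bar y).\\
\pr{Open}(x) &\leftarrow A(x). &
\pr{goal} &\leftarrow \pr{Open}(x),\pr{Last}(x).
\end{align*}
where $Q$ ranges over the predicates of $\ont$. It is not updatable, since $A$
and $\pr{Open}$ depend on each other. Our running instance is
$\kb_\star=\kb(\tbox_\star,A)$, where
\[
\tbox_\star=\{\ \exists\pr{if}.A\sqsubseteq A,\quad
\exists\pr{left}.A\sqcap\exists\pr{right}.A\sqsubseteq A,\quad
\exists\pr{alt}.\lnot A\sqsubseteq A\ \}.
\]
\end{example}

In this paper we determine what it costs to make such knowledge bases updatable.
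The database has $n$ constants, and the rules of a rewriting have a bounded number
of variables. We show that
\begin{itemize}
\item with stratified rules, an $\ALC$ TBox either is Datalog-rewritable, and then
needs at most one ontology layer for any definite program, or needs $\Theta(n)$
ontology layers for the program of Example~\ref{ex:files};
\item with stratified rules, each additional ontology layer adds expressive power;
\item with unrestricted rules and rewritings of polynomial size, one ontology
layer with $O(n^2\log n)$ input atoms suffices for any definite knowledge base.
This bound is optimal for a first-order ontology, and nearly optimal for
$\kb_\star$ under a complexity hypothesis.
\end{itemize}
The lower bounds allow the rewriting to replace the ontology by arbitrary
first-order theories over predicates of arity at most two, and to use updates as a
computational device.

The closest earlier results concern the complete removal of the ontology.
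\citet{HEX10} compile Datalog-rewritable ontologies into rules, which is the easy
half of our dichotomy. In the other direction, the link between $\ALC$ and
constraint satisfaction \citep{BCLW14}, together with the results of
\citet{ABD09} and \citet{BK14}, yields TBoxes that no stratified program can
replace. This shows that one ontology layer may be necessary. It cannot show that
two are, since the hard query is answered by a single such layer.

Our lower bound on layers uses the construction of \citet{CFI92}, and the idea of
\citet{Hel96} that ternary relations can hide information from binary generalised
quantifiers. Recent hierarchies of this kind concern the arity and closure
properties of quantifiers \citep{DH23,DHP25}, or the nesting of choice and
interpretation operators \citep{Lic22}. We need a different effect: a binary
ontology must be able to recover the hidden information, but only one piece per
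layer. Our second lower bound combines the write-once memory codes of \citet{RS82}
with the covering argument of \citet{FS11} and \citet{DM14}. We know of no earlier
lower bound for rewritings into updatable knowledge bases.

Section~\ref{sect:prelim} recalls the semantics. Section~\ref{sect:core} defines
the two measures of cost and states the results, and Sect.~\ref{sect:disc}
discusses their scope. The proofs are in the appendices.

\section{Preliminaries}\label{sect:prelim}

\noindent\textbf{Ontologies.}
Interpretations are Herbrand interpretations over a countably infinite set
$\Delta$ of constants. An \emph{ontology} is a finite set of function-free
first-order sentences whose predicates have arity at most two. We identify an
$\ALC$ TBox with its first-order translation. An \emph{ABox} is a finite set of
ground atoms over the predicates of the ontology, taken together with a finite
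domain that contains their constants. For sets $M,N$ of interpretations,
Winslett's update $M\oplus N$ consists of all $J\in N$ such that, for some
$I\in M$, no $J'\in N$ satisfies
$I\mathbin\triangle J'\subsetneq I\mathbin\triangle J$.

\heading{Rule Updates.}
The head and the body of a rule consist of atoms $a$ and default literals
$\lpnot a$. Let $\an{\prog_i}_{i<\ell}$ be a sequence of ground programs and $I$ a
set of atoms. A rule of $\prog_i$ is \emph{rejected} if some $\prog_j$ with
$j\ge i$ contains a rule with the complementary head whose body is true in $I$.
Take the rules that are not rejected, and add the fact $\lpnot a$ whenever no rule
of any $\prog_i$ with head $a$ has a body true in $I$. Then $I$ is a \emph{dynamic
stable model} if the least model of this program, with default literals read as
new atoms, is $I\cup\{\lpnot a\mid a\notin I\}$ \citep{ABBL05}. This condition can
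be checked in polynomial time.

\heading{Updatable Knowledge Bases.}
A \emph{dynamic hybrid knowledge base}, or just \emph{knowledge base}, is a finite
sequence of pairs $\an{\ont_i,\prog_i}$, $i<\ell$, each consisting of an ontology
and a finite program. It is \emph{static} if $\ell=1$.

A \emph{layering} is an ordered partition of its predicates into \emph{layers}
such that the predicates of each axiom lie in one layer, and no body predicate of
a rule lies in a later layer than its head. A rule belongs to the layer of its
head. A layer with at least one axiom is an \emph{ontology layer}, and the others
are \emph{rule layers}. The layering is \emph{update-enabling} if every rule of an
ontology layer has an atom as its head and only predicates of earlier layers in
its body. A knowledge base with such a layering is \emph{updatable}. The unions of
initial segments of the layering form an update-enabling splitting sequence in the
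sense of \citet{SLS11}.

A \emph{run} of a ground updatable knowledge base determines the \emph{known}
atoms layer by layer. In each layer, the body literals of earlier layers are first
evaluated against the atoms known so far. Rules with a false literal are deleted,
and true literals are dropped. We call the result the \emph{reduct}.
\begin{itemize}
\item In a rule layer, the run chooses a dynamic stable model of the reduct.
\item In an ontology layer, the reduct is a sequence $\an{F_i}_{i<\ell}$ of sets
of facts, the \emph{input} of the layer. Let $M_i$ be the set of models of $F_i$
and of the axioms of $\ont_i$ in this layer. The set
$(\cdots(M_0\oplus M_1)\cdots)\oplus M_{\ell-1}$ must be nonempty, and the atoms
true in all its members become known. They form the \emph{output} of the layer.
\end{itemize}
The completed runs yield exactly the sets of atoms known in the dynamic MKNF
models. These do not depend on the layering, and for static knowledge bases they
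are the MKNF models \citep{SLS11}. Predicates of an ontology layer that occur in
no axiom can be moved to a new rule layer just before it. We assume that this has
been done, so all inputs and outputs have arity at most two.

\heading{Databases.}
From now on rules may contain variables. Some predicates, of any arity, are
\emph{data predicates} and occur only in rule bodies. A \emph{database} $D$
consists of a finite nonempty domain of constants and a set of ground data atoms
over it. We obtain $\kb[D]$ from $\kb$ by grounding the rules over this domain and
the constants of $\kb$, as is done for DL-safe rules, and adding the atoms of $D$
as facts to the first program. We regard these atoms as known from the start of
every run. The nullary predicate $\pr{goal}$ occurs in no axiom.

\heading{Definite Knowledge Bases.}
We call $\kb=\an{\ont,\prog}$ \emph{definite} if it is static and contains neither
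constants nor default negation. It need not be updatable. Its \emph{closure} on
$D$ is the least set $S$ of atoms over the domain that contains $D$, is closed
under the rules, and contains every atom over the predicates of $\ont$ that
follows from $\ont\cup S$. If $\ont\cup S$ is consistent, then $\kb[D]$ has a
unique MKNF model, and its known atoms over the domain are those of $S$. Otherwise
it has no MKNF model \citep{MR10}.

An $\ALC$ TBox $\tbox$ is \emph{Datalog-rewritable} if for each of its concept
names $A$ some Datalog program computes the set
$\{a\mid\tbox\cup\abox\models A(a)\}$ on every ABox $\abox$ that is consistent
with $\tbox$.

\section{The Cost of Splitting Hybrid Knowledge Bases}\label{sect:core}

We first say what a rewriting has to achieve. We then treat rewritings with
stratified rules and rewritings with unrestricted rules in turn.

\subsection{Simulation, Depth and Bandwidth}

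We require only that the answers to one query are preserved. Any stronger notion
of equivalence inherits our lower bounds.

\begin{definition}[Simulation]
A knowledge base $\kb'$ \emph{simulates $\kb$ up to $n$} if, for every database
$D$ with at most $n$ constants, $\kb'[D]$ has a model in which $\pr{goal}$ is
known exactly when $\kb[D]$ does, and likewise for models in which $\pr{goal}$ is
not known. It \emph{simulates} $\kb$ if this holds for all $n$.
\end{definition}

\begin{definition}[Depth and Bandwidth]
The \emph{depth} of an update-enabling layering is its number of ontology layers.
The \emph{bandwidth} of a knowledge base at $n$ is the largest number, over
domains of size $n$, of pairs $(i,a)$ such that $a$ is the head of a ground
instance of a rule of $\prog_i$ and the predicate of $a$ occurs in an axiom.
\end{definition}

Thus the bandwidth is a number of bits that suffices to describe the inputs of all
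ontology layers. For any fixed knowledge base it is $O(n^2)$.

\begin{definition}[Stratified Knowledge Base]
An update-enabling layering is \emph{stratified} if no rule has a default literal
of its own layer in its body, and no rule with a default literal in its head has
any literal of its own layer in its body. A \emph{stratified knowledge base of
depth $d$} is one that has a stratified layering of depth $d$.
\end{definition}

Rule layers are not counted in the depth, so there may be any number of strata
between two ontology layers.

\subsection{Stratified Rules}

The obvious way to remove recursion through the ontology is to unroll it.

\begin{proposition}[Unrolling]\label{prop:unroll}
Let $\kb=\an{\tbox,\prog}$ be definite, where $\tbox$ is an $\ALC$ TBox. Then
$\kb$ is simulated up to $n$ by a static stratified knowledge base of depth $O(n)$
whose number of variables per rule does not depend on $n$.
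\end{proposition}
\begin{proof}See Appendix~\ref{app:conclude}.\end{proof}

Our first theorem shows that unrolling is optimal up to a constant factor, unless
the TBox can be compiled into rules.

\begin{theorem}[Depth Dichotomy]\label{thm:depth}
Let $\tbox$ be an $\ALC$ TBox.
\begin{enumerate}
\item If $\tbox$ is Datalog-rewritable, then every definite knowledge base
$\an{\tbox,\prog}$ is simulated by a static stratified knowledge base of depth at
most one.
\item Otherwise there is a concept name $A$, and for every $k$ a constant $c$,
such that the following holds for all $n$. Every stratified knowledge base with at
most $k$ variables per rule that simulates $\kb(\tbox,A)$ up to $n$ has depth at
least $\lfloor n/c\rfloor$. In particular, no stratified knowledge base simulates
$\kb(\tbox,A)$.
\end{enumerate}
The second case applies to $\kb_\star$.
\end{theorem}
\begin{proof}See Appendices~\ref{app:depth} and~\ref{app:dichotomy}.\end{proof}

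The constant $c$ depends only on $\tbox$ and $k$. The size of the simulating
knowledge base, its ontologies, its constants and its number of updates are all
arbitrary.

The hard databases consist of a chain of levels. Each level has several files,
which describe different ABoxes on the same constants. The right file reveals to
the ontology which file is right at the next level. Until the right file has been
identified, the rules cannot break the symmetry between the files, and every
binary relation they define is the same whether or not the chain continues past
that level. Hence each ontology layer advances by at most one level. The same
databases separate consecutive depths.

\begin{corollary}[Strict Hierarchy]\label{cor:hierarchy}
For every $d\ge1$ there is a static stratified knowledge base of depth $d$, with
$\ALC$ axioms and without default negation, that no stratified knowledge base of
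smaller depth simulates.
\end{corollary}
\begin{proof}See Appendix~\ref{app:conclude}.\end{proof}

\subsection{Unrestricted Rules}

Rules that are not stratified can guess a whole derivation and submit it to one
ontology layer for checking. The question then becomes how much they have to tell
this layer.

\begin{definition}[Polynomial Rewriting]
A \emph{polynomial rewriting} of $\kb$ is a sequence of updatable knowledge bases
$\kb'_n$, of size polynomial in $n$ and with a bounded number of variables per
rule, such that $\kb'_n$ simulates $\kb$ up to $n$. Its \emph{bandwidth} $b(n)$ is
the bandwidth of $\kb'_n$ at $n$.
\end{definition}

A single updatable knowledge base that simulates $\kb$ is a polynomial rewriting
of bandwidth $O(n^2)$. A logarithmic factor more is always enough.

\begin{proposition}[Time Stamps]\label{prop:stamps}
Every definite knowledge base $\an{\ont,\prog}$ has a polynomial rewriting of
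bandwidth $O(n^2\log n)$ by static knowledge bases of depth one. Their ontologies
consist of two renamed copies of $\ont$ and universal sentences with at most two
variables.
\end{proposition}
\begin{proof}See Appendix~\ref{app:stamps}.\end{proof}

The extra factor pays for recording when each atom was derived. It may look
wasteful, as the original ontology never receives more than $O(n^2)$ atoms. But
its ABox is a memory whose cells can be set and never cleared, and recursion lets
the ontology read this memory many times. With a suitable code, $n^2$ such cells
deliver $\Omega(n^2\log n)$ bits over time. This is the source of our second
theorem. Its part about $\ALC$ uses a non-uniform nondeterministic form of the
exponential time hypothesis \citep[compare][]{CGI16}:
\begin{itemize}
\item[(H)] Unsatisfiability of 3-CNF formulae with $m$ clauses is not recognised
by nondeterministic circuits of size $2^{o(m)}$.
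\end{itemize}

\begin{theorem}[Bandwidth Lower Bound]\label{thm:band}\leavevmode
\begin{enumerate}
\item There is a first-order ontology $\ont_\star$ such that $\kb(\ont_\star,A)$
has no polynomial rewriting of bandwidth $o(n^2\log n)$.
\item If \textup{(H)} holds, then $\kb_\star$ has no polynomial rewriting of
bandwidth $o(n^2\log n/\log\log n)$.
\end{enumerate}
In particular, no updatable knowledge base simulates $\kb(\ont_\star,A)$, and
under \textup{(H)} none simulates $\kb_\star$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:band}.\end{proof}

\begin{remark}
Proving without a hypothesis that no updatable knowledge base simulates
$\kb_\star$ would separate NP from coNP. The databases on which $\kb_\star$ does
not derive $\pr{goal}$ form a class in NP: guess a set of open constants that
includes $\pr{Start}$ and avoids $\pr{Last}$, and a countermodel for each
remaining constant. Every NP property of finite structures is expressed by the
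existence of a stable model of a normal program \citep{Sch95}. So if NP equals
coNP, a program without any ontology simulates $\kb_\star$ by guessing the value
of $\pr{goal}$ and verifying the guess.
\end{remark}

\section{Discussion}\label{sect:disc}

\citet{SLS11} proposed to treat the ontology update operator as a parameter of
their framework. Our lower bounds do not depend on this choice.
Theorem~\ref{thm:band} uses only that the input of an ontology layer determines
its outcome. Theorem~\ref{thm:depth} uses in addition that this dependence
commutes with renaming the constants of the database. Both therefore hold for
every operator with these properties on predicates of arity at most two.

The results do depend on the division of labour between rules and ontologies. The
hard databases contain ternary relations, which only the rules can read, and the
rules cannot create a new individual for each tuple of constants. Our arguments do
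not cover rewritings that preprocess the data, or databases with only binary
relations. Two quantitative questions also remain open. One is the factor
$\log\log n$ for $\kb_\star$; the ontology $\ont_\star$ avoids it by encoding a
Turing machine. The other is whether Proposition~\ref{prop:stamps} holds for
$\ALC$ TBoxes when the rewriting must itself stay within $\ALC$.

To sum up, updatability restricts what a knowledge base can express. With
stratified rules, the restriction is harmless for all definite programs over an
$\ALC$ TBox exactly when the TBox is Datalog-rewritable. With unrestricted rules it
still excludes some definite knowledge bases, unconditionally for first-order
ontologies and under (H) for $\ALC$. In these cases the layered semantics cannot
be extended by a rewriting that is independent of the data, and an update
semantics has to deal with the recursion itself.

\appendix

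\section{Proof of the Lower Bound on Depth}\label{app:depth}

We derive the lower bound from the existence of certain gadgets, which are
constructed in Appendix~\ref{app:dichotomy}. Throughout, $k\ge3$ and $\kb'$ is a
stratified knowledge base with at most $k$ variables per rule. All databases have
a domain $U$ that contains no constant of $\kb'$. Permutations of $U$ are extended
to $\Delta$ by the identity.

\subsection{Stratified Layers}

The reduct of a stratified rule layer consists of definite rules and facts
$\lpnot a$. A definite rule with head $a$ in the $i$-th program is rejected exactly
if $\lpnot a$ is a fact of the $j$-th program for some $j\ge i$. This does not
depend on the candidate model. Hence the only possible dynamic stable model is the
least model of the definite rules that are not rejected, and $\kb'[D]$ has at most
one run.

Taking models and applying $\oplus$ commute with permutations of $U$. So a
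permutation that preserves the input of an ontology layer preserves its output.
Likewise, an automorphism of $D$ maps runs to runs, and therefore preserves all
inputs and outputs of the unique run.

\begin{definition}[System]
A \emph{system} is a nonempty set of pairs $(W,\pi)$, where $W\subseteq U$,
$|W|\le k$ and $\pi$ is a permutation of $U$, such that for each of its members
$(W,\pi)$:
\begin{enumerate}
\item $(W',\pi)$ is a member for all $W'\subseteq W$;
\item if $|W|<k$ and $u\in U$, then some $\pi'$ agrees with $\pi$ on $W$ and makes
both $(W\cup\{u\},\pi')$ and $(W\cup\{\pi'^{-1}u\},\pi')$ members.
\end{enumerate}
The system \emph{matches} a set of atoms $X$ with a set $Y$ if
$a\in X\Leftrightarrow\pi a\in Y$ for each member $(W,\pi)$ and each atom $a$
whose constants from $U$ lie in $W$. Inputs are matched componentwise.
\end{definition}

The next lemma is the usual back-and-forth argument.

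\begin{lemma}\label{lem:system}
Consider the runs of $\kb'$ on two databases. Suppose that a system matches the
atoms known before some layer in the two runs. If this is an ontology layer, the
system matches its inputs. If it is a rule layer, the system matches its known
atoms.
\end{lemma}
\begin{proof}
Let $(W,\pi)$ be a member, and let $r$ be a ground instance of a rule of the layer
whose head has its constants from $U$ in $W$. Restrict $W$ to these constants and
extend it to the at most $k$ constants from $U$ in $r$. We obtain a member
$(W',\pi')$ such that $\pi'r$ is an instance of the same rule, and $\pi'$ agrees
with $\pi$ on the head. The body literals of earlier layers hold for $r$ in the
first run if and only if they hold for $\pi'r$ in the second. Using preimages, we
can pass from the second run to the first in the same way.

This proves the claim about inputs. It also shows that the facts $\lpnot a$ of
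each program of the reduct are matched, so a definite instance $r$ is rejected if
and only if $\pi'r$ is. By induction on $h$, the atoms derivable in $h$ steps from
the remaining definite rules are matched.
\end{proof}

\subsection{Gadgets}

Let $p$ be a prime, and regard $H=\{0,\dots,k\}$ as a complete graph. For $w\in H$
let $\Gamma_w$ be the additive group of maps $H\setminus\{w\}\to\ZZ_p$ whose
values sum to zero, and let $\Gamma=\prod_w\Gamma_w$. As $k\ge3$, any two values
of a member of $\Gamma_w$ can be prescribed freely.

A \emph{twist} is a map from the edges of $H$ to $\ZZ_p$. A \emph{unit twist} is
$1$ on one edge and $0$ elsewhere. We fix a unit twist $\varepsilon$. Each
$\gamma\in\Gamma$ defines the twist
$\partial\gamma(ww')=\gamma_w(w')+\gamma_{w'}(w)$. Let $Z$ be the kernel of
$\partial$. \emph{The projection $Z\to\Gamma_w$ is onto for each $w$.} Indeed,
$\Gamma_w$ is generated by the maps that are $1$ at some $w'$, $-1$ at some $w''$
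and $0$ elsewhere, and such a map is the projection of the unit flow around the
triangle $w,w',w''$.

\begin{definition}[Gadget]
Let $\tbox$ be an $\ALC$ TBox and $A$ one of its concept names. A
\emph{$k$-gadget} for $(\tbox,A)$ consists of a prime $p$, a finite set $V$
partitioned into \emph{parts} $V_w$, $w\in H$, an action of each $\Gamma_w$ on
$V_w$, an element $\pr{out}\in V$ fixed by the resulting action of $\Gamma$, and
an ABox $G^\tau$ with domain $V$ for each twist $\tau$, such that:
\begin{itemize}
\item[(G1)] $\gamma G^\tau=G^{\tau+\partial\gamma}$ for all $\gamma\in\Gamma$;
\item[(G2)] if $\tau$ and $\tau'$ agree on all edges inside $X\subseteq H$, then
$G^\tau$ and $G^{\tau'}$ have the same atoms over $\bigcup_{w\in X}V_w$;
\item[(G3)] $G^0$ and $G^\varepsilon$ are consistent with $\tbox$, and
$A(\pr{out})$ follows from $\tbox\cup G^\varepsilon$ but not from $\tbox\cup G^0$.
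\end{itemize}
\end{definition}

Call $\gamma\in\Gamma$ \emph{good for} $X\subseteq H$ if
$\varepsilon+\partial\gamma$ is a unit twist whose edge is not inside $X$. Zero is
good for the empty set, and an element that is good for $X$ is good for all its
subsets.

\begin{lemma}\label{lem:good}
If $\gamma$ is good for $X$, $|X|<k$ and $w\notin X$, then $\gamma$ can be made
good for $X\cup\{w\}$ by changing only $\gamma_w$.
\end{lemma}
\begin{proof}
No change is needed unless the edge of $\varepsilon+\partial\gamma$ is $ww'$ with
$w'\in X$. In that case choose $w''\notin X\cup\{w\}$, subtract $1$ from
$\gamma_w(w')$ and add $1$ to $\gamma_w(w'')$. The edge becomes $ww''$.
\end{proof}

\subsection{Hard Databases}

Fix a $k$-gadget and $m\ge1$. The domain $U$ contains a \emph{copy} $(i,y)$ of $V$
for each \emph{level} $i\in\{1,\dots,m\}$ and each $y\in\Gamma$. We write
$\pr{key}(i,y)$ for the element $\pr{out}$ of this copy. The domain also contains
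constants $\pr{key}(0,y)$, $y\in\Gamma$, outside all copies. Thus $|U|\le cm$ for
$c=|\Gamma|(|V|+1)$.

For $0\le t\le m$ put $\tau_t(i,y)=\varepsilon$ if $y=0$ and $i\le t$, and
$\tau_t(i,y)=0$ otherwise. The database $D_t$ contains
\begin{itemize}
\item $\pr{Start}(\pr{key}(0,0))$, and $\pr{Last}(\pr{key}(m,y))$ for all $y$;
\item $\pr{In}_Q(\pr{key}(i-1,x),\bar u)$ for each copy $(i,y)$, each
$x\in\Gamma$, and each atom $Q(\bar u)$ of $G^{\tau_t(i,y)+\partial x}$, with
$\bar u$ placed in the copy $(i,y)$.
\end{itemize}

\begin{lemma}\label{lem:chain}
$\kb(\tbox,A)[D_t]$ has a model, and $\pr{goal}$ is known in it if and only if
$t=m$.
\end{lemma}
\begin{proof}
Only keys have nonempty files. Opening $\pr{key}(i-1,0)$ places
$G^{\tau_t(i,y)}$ on each copy $(i,y)$. In $\ALC$, a disjoint union of consistent
ABoxes is consistent, and it entails $A(u)$ only if the ABox containing $u$ does.
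By (G3), $\tbox$ alone entails no atom $A(u)$. So (G3) shows that the keys opened
are exactly $\pr{key}(0,0),\dots,\pr{key}(t,0)$, and that the closure is
consistent with $\tbox$.
\end{proof}

We use two kinds of permutations of $U$. A \emph{translation} applies some
$\gamma\in\Gamma$ to one copy and fixes everything else. Translations commute with
each other, fix all keys, and map each part of each copy to itself. For
$1\le i\le m$ and $x\in\Gamma$, the \emph{shift} $\sigma_i^x$ moves each copy
$(i,y)$ identically onto the copy $(i,y+x)$ and, if $i<m$, translates every copy
of level $i+1$ by $x$.

\begin{lemma}\label{lem:sym}
Let $0\le t\le m$.
\begin{enumerate}
\item Translations by elements of $Z$, and shifts $\sigma_i^x$ with $i>t$, are
automorphisms of $D_t$.
\item A set of atoms of arity at most two that is invariant under the
automorphisms of $D_t$ is invariant under all translations at levels $i\ge t+2$.
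\end{enumerate}
\end{lemma}
\begin{proof}
1. For translations this follows from (G1). If $i>t$, then $\tau_t(i,y)=0$ for all
$y$, so permuting the copies of level $i$ preserves the files that describe them.
The shift also replaces $\pr{key}(i,x')$ by $\pr{key}(i,x'+x)$. By (G1) it turns
the contents $G^{\tau+\partial x'}$ of the first file into the contents
$G^{\tau+\partial(x'+x)}$ of the second. The atoms of $\pr{Start}$ and $\pr{Last}$
are preserved.

2. Let $\delta$ translate a copy of level $i\ge t+2$ by $\gamma$, and let $a$ be
an atom of arity at most two. It suffices to find an automorphism of $D_t$ that
maps $a$ to $\delta a$. If no argument of $a$ lies in the copy, take the identity.
If two do, take $\sigma_{i-1}^{\gamma}$. If exactly one does, and it lies in the
part $V_w$, translate the copy by some $z\in Z$ with $z_w=\gamma_w$.
\end{proof}

For $j\le t$ let $\mathcal S_{t,j}$ consist of all pairs $(W,\pi)$ with $|W|\le k$
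and $\pi=\pi_{j+1}\cdots\pi_t$, where $\pi_i$ translates the copy $(i,0)$ by an
element that is good for the set of those $w$ for which $W$ meets the part $V_w$
of this copy.

\begin{lemma}\label{lem:match}
$\mathcal S_{t,j}$ is a system that matches $D_t$ with $D_j$.
\end{lemma}
\begin{proof}
It contains $(\emptyset,\mathrm{id})$ and is closed under shrinking $W$. To add an
element $u$, a change is needed only if $u$ lies in a part not met by $W$.
Lemma~\ref{lem:good} then changes $\pi$ on that part only. The preimage of $u$
lies in the same part as $u$, so both required pairs are members.

The two databases differ only in the atoms
$\pr{In}_Q(\pr{key}(i-1,x),\bar u)$ with $\bar u$ in a copy $(i,0)$, $j<i\le t$,
and $\pi$ fixes all their other atoms. Let $\bar u$ lie in $W$, and let $\pi_i$
translate by $\gamma$. By (G1), and then by (G2) and goodness,
\[
Q(\bar u)\in G^{\varepsilon+\partial x}
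\iff Q(\gamma\bar u)\in G^{\varepsilon+\partial\gamma+\partial x}
\iff Q(\gamma\bar u)\in G^{\partial x}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:depth}
Suppose that $\kb'$ has a run on each of $D_0,\dots,D_m$, and that $\pr{goal}$ is
known in the run on $D_t$ if and only if $t=m$. Then the depth of $\kb'$ is at
least $m$.
\end{proposition}
\begin{proof}
Suppose that the depth is $d<m$. Let $\Pi_j$ be the group generated by all
translations by elements of $Z$, all translations at levels $i>j$, and all shifts
$\sigma_i^x$ with $i>j$. Then $\Pi_{j+1}\subseteq\Pi_j$. We prove the following
for $j=0,\dots,d$.
\begin{itemize}
\item[$(*_j)$] The outputs of the first $j$ ontology layers are the same on all
$D_t$ with $t\ge j$, and they are invariant under $\Pi_j$.
\end{itemize}
The case $j=0$ is trivial. Assume $(*_j)$ and let $t\ge j$. The permutations of
$\mathcal S_{t,j}$ lie in $\Pi_j$, so this system matches the outputs of the first
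$j$ ontology layers. By Lemma~\ref{lem:match}, and Lemma~\ref{lem:system} applied
to the layers in order, it matches all atoms known before the next ontology layer.
If $j=d$, it matches all known atoms.

Let $j<d$, and let $F^t$ be a fixed component of the input of ontology layer $j+1$
on $D_t$. By Lemma~\ref{lem:system}, $\mathcal S_{t,j}$ matches $F^t$ with $F^j$.
By Lemma~\ref{lem:sym}(2), $F^j$ is invariant under translations at levels at
least $j+2$.

Take an atom $a$ of arity at most two. For each level $i>j$, use
Lemma~\ref{lem:good} to choose a translation $\pi_i$ of the copy $(i,0)$ that is
good for the parts of this copy met by $a$. For all $t\ge j+1$,
\begin{equation}\label{eq:input}
a\in F^t\iff\pi_{j+1}\pi_{j+2}\cdots\pi_t\,a\in F^j\iff\pi_{j+1}a\in F^j.
\end{equation}
The last condition does not depend on $t$. Hence $F^t=F^{j+1}$ for all $t\ge j+1$.

Next let $\delta$ be a translation at a level at least $j+2$. The atom $\delta a$
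meets the same parts as $a$, so \eqref{eq:input} holds for it with the same
$\pi_{j+1}$. Therefore
\[
\delta a\in F^{j+1}\iff\delta\pi_{j+1}a\in F^j\iff\pi_{j+1}a\in F^j
\iff a\in F^{j+1}.
\]
The other generators of $\Pi_{j+1}$ are automorphisms of $D_{j+1}$ by
Lemma~\ref{lem:sym}(1), so they preserve $F^{j+1}$ too. Thus the input of ontology
layer $j+1$ is the same for all $t\ge j+1$ and is invariant under $\Pi_{j+1}$. The
same then holds for its output, which proves $(*_{j+1})$.

Finally, $(*_d)$ implies that $\mathcal S_{m,d}$ matches the atoms known on $D_m$
with those known on $D_d$. This is impossible, since $\pr{goal}$ is known on $D_m$
and not on $D_d$.
\end{proof}

\section{Proof of the Depth Dichotomy}\label{app:dichotomy}

\subsection{Gadgets for the Running Example}

Read each constant as a propositional variable that is true if it belongs to $A$.
Under $\tbox_\star$, the atom $\pr{if}(u,v)$ expresses $v\to u$, the atoms
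$\pr{left}(u,v)$ and $\pr{right}(u,v')$ together express $v\land v'\to u$, and
$\pr{alt}(u,v)$ expresses $u\lor v$. Every assignment that satisfies these clauses
gives a model, with the roles interpreted exactly as in the ABox. In particular,
every ABox is consistent with $\tbox_\star$.

\begin{lemma}\label{lem:star}
$(\tbox_\star,A)$ has a $k$-gadget for every $k\ge3$.
\end{lemma}
\begin{proof}
Let $p=2$. The part $V_w$ contains a \emph{literal} $(w,w',e)$ for each $w'\ne w$
and $e\in\ZZ_2$, and a \emph{gate} $(w,\alpha)$ for each map $\alpha$ from a
nonempty initial segment of $H\setminus\{w\}$ to $\ZZ_2$. The element $\gamma_w$
adds $\gamma_w(w')$ to $e$ and adds its restriction to $\alpha$. The part $V_0$
also contains the fixed element $\pr{out}$. The ABox $G^\tau$ contains
\begin{itemize}
\item $\pr{alt}((w,w',e),(w,w',e+1))$ and
$\pr{if}((w',w,e+\tau(ww')),(w,w',e))$ for each literal $(w,w',e)$;
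\item for each gate, a $\pr{left}$-edge to the literal of its last entry, and a
$\pr{right}$-edge to the gate of its other entries, or to the same literal if
there are none;
\item $\pr{if}(\pr{out},(w,\alpha))$ for each total $\alpha$ with odd sum.
\end{itemize}
Conditions (G1) and (G2) hold by construction. Making true exactly the literals
with $e=0$ and the gates with $\alpha=0$ satisfies $G^0$ and leaves $\pr{out}$
false. In a model of $G^\varepsilon$, choose for each edge $ww'$ a true literal
$(w,w',e)$. Its partner $(w',w,e+\varepsilon(ww'))$ is also true. The values of
all these literals sum to $1$, so their sum at some $w$ is odd. The corresponding
gate is true, and hence so is $\pr{out}$.
\end{proof}

\subsection{Gadgets for All TBoxes That Are Not Datalog-Rewritable}

We use three published results. A \emph{polymorphism} of a structure $C$ is a
homomorphism $\varphi\colon C^S\to C$ with $S$ finite and nonempty. Its
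\emph{minor} along $\mu\colon S\to S'$ is $\varphi^\mu(g)=\varphi(g\circ\mu)$. The
structure $C$ has \emph{bounded width} if, for some $\kappa$, a finite structure
maps homomorphically to $C$ whenever Duplicator wins the existential
$\kappa$-pebble game from it to $C$.

\begin{itemize}
\item[(F1)] For every $\ALC$ TBox $\tbox$ there is a finite structure $B$ over its
predicates, the structure of types, with the following properties. An ABox $\abox$
is consistent with $\tbox$ if and only if it has a homomorphism to $B$. Moreover,
$\tbox\cup\abox\not\models A(a)$ if and only if some such homomorphism maps $a$
outside $A^B$ \citep{BCLW14}.
\item[(F2)] For fixed $\kappa$ and finite $C$, the finite structures from which
Spoiler wins the existential $\kappa$-pebble game to $C$ are definable in Datalog
\citep{KV00}.
\item[(F3)] Suppose that a finite structure $C$ with finitely many relations does
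not have bounded width. Then there are a prime $p$ and an assignment of weights
$\xi_\varphi\colon S\to\ZZ_p$ with sum $1$ to all polymorphisms
$\varphi\colon C^S\to C$, such that
$\xi_{\varphi^\mu}(z)=\sum_{\mu(\alpha)=z}\xi_\varphi(\alpha)$ for all minors. This
is the bounded width theorem of \citet{BK14}, stated as the existence of a
minor-preserving map to the idempotent affine operations over $\ZZ_p$
\citep[see][]{BKW17,BOP18}.
\end{itemize}

Fix $\tbox$ and $B$. For $t,b\in B$ let $C_{t,b}$ be the following structure on
$B\times B$. It has the unary relation $\pr{Mark}=\{(t,b)\}$. For each predicate
$Q$ of $\tbox$ and each $\bar s\in Q^B$ it has a relation $Q_{\bar s}$, consisting
of the tuples whose first coordinates form $\bar s$ and whose second coordinates
form a tuple of $Q^B$. The first coordinates serve as a certificate of
consistency.

Write $b\le_t b'$ if some homomorphism $\psi\colon B\times B\to B$ has
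$\psi(t,b)=b'$. This is a preorder, and the map $(s,x)\mapsto(s,\psi(s,x))$ is
then a homomorphism from $C_{t,b}$ to $C_{t,b'}$. Call $(t,b)$ \emph{critical for
$A$} if $b\notin A^B$ and every $b'\notin A^B$ with $b\le_t b'$ satisfies
$b'\le_t b$.

\begin{lemma}\label{lem:datalog}
If $C_{t,b}$ has bounded width whenever $(t,b)$ is critical for some concept name,
then $\tbox$ is Datalog-rewritable.
\end{lemma}
\begin{proof}
Let $\kappa$ witness bounded width for all these structures, and fix $A$. Select
an element $a$ of an ABox $\abox$ if, for every $b\notin A^B$, Spoiler wins the
existential $\kappa$-pebble game from $\abox$ with $a$ marked to $B$ with $b$
marked. By (F2), a Datalog program computes the selected elements; it carries $a$
as an extra argument of its predicates. By (F1), $A(a)$ is entailed for every
selected $a$.

Suppose that $\abox$ is consistent and that Duplicator wins for some
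$b\notin A^B$. Take a homomorphism $h\colon\abox\to B$ and let $t=h(a)$. Replace
each atom $Q(\bar u)$ of $\abox$ by $Q_{h(\bar u)}(\bar u)$, and mark $a$.
Duplicator wins from this structure to $C_{t,b}$, by playing $h$ in the first
coordinate and her strategy in the second. She therefore also wins the game to
$C_{t,b'}$ for a critical pair $(t,b')$ with $b\le_t b'$. Bounded width gives a
homomorphism to $C_{t,b'}$. Its second coordinate is a homomorphism $\abox\to B$
that maps $a$ to $b'\notin A^B$. So $A(a)$ is not entailed.
\end{proof}

The next construction adapts the long code reduction between constraint
satisfaction problems \citep{BBKO21}.

\begin{lemma}\label{lem:gadget}
If $(t,b)$ is critical for $A$ and $C_{t,b}$ does not have bounded width, then
$(\tbox,A)$ has a $k$-gadget for every $k\ge3$.
\end{lemma}
\begin{proof}
Take $p$ and $\xi$ from (F3). A \emph{$\tau$-solution on $X\subseteq H$} is a
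choice of $\alpha_w\in\Gamma_w$, $w\in X$, such that
$\alpha_w(w')+\alpha_{w'}(w)=\tau(ww')$ for all edges inside $X$. There is no
$\varepsilon$-solution on $H$, since summing these equations would give $0=1$. A
solution on at most two vertices extends to any further vertex $w$, since at most
two values of $\alpha_w$ are prescribed.

Let $V_w$ be the set of pairs $(s,f)$ with $s\in B$ and $f\colon\Gamma_w\to B$.
The element $\gamma_w$ replaces $f$ by $\alpha\mapsto f(\alpha-\gamma_w)$. Let
$\pr{out}\in V_0$ be the pair of $t$ and the constant function $b$. For a role $Q$
and elements $(s,f)\in V_w$ and $(s',f')\in V_{w'}$, where possibly $w=w'$, put
$Q((s,f),(s',f'))$ into $G^\tau$ if
\[
(s,s')\in Q^B\quad\text{and}\quad(f(\alpha_w),f'(\alpha_{w'}))\in Q^B
\text{ for every $\tau$-solution on }\{w,w'\}.
\]
For a concept name $Q$, put $Q((s,f))$ into $G^\tau$ if $s$ and all values of $f$
lie in $Q^B$. Each part thus induces the product structure
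$B\times B^{\Gamma_w}$.

Condition (G2) is immediate. Condition (G1) holds because adding $\gamma$ maps the
$\tau$-solutions bijectively to the $(\tau+\partial\gamma)$-solutions. The map
$(s,f)\mapsto s$ is a homomorphism $G^\tau\to B$, so every $G^\tau$ is consistent.
The map $(s,f)\mapsto f(0)$ is a homomorphism $G^0\to B$ that sends $\pr{out}$ to
$b$, so $\tbox\cup G^0\not\models A(\pr{out})$.

It remains to show that $\tbox\cup G^\varepsilon\models A(\pr{out})$. Otherwise
there is a homomorphism $h\colon G^\varepsilon\to B$ with
$h(\pr{out})=b'\notin A^B$. Its restriction to the pairs in $V_0$ with a constant
function shows that $b\le_t b'$. By criticality, some homomorphism
$\psi\colon B\times B\to B$ has $\psi(t,b')=b$. Replacing $h(s,f)$ by
$\psi(s,h(s,f))$, we may assume that $h(\pr{out})=b$.

Assign a \emph{representative} to each $(s,f)\in V_w$ as follows.
\begin{itemize}
\item If $f$ is constant, take the pair in $V_0$ with the same $s$ and the same
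constant.
\item If $f$ is not constant and $f(\alpha)=g(\alpha(w'))$ for some $g$ and some
$w'<w$, take $(s,f')\in V_{w'}$ with
$f'(\alpha')=g(\varepsilon(ww')-\alpha'(w))$. The vertex $w'$ is unique, because
any two values of $\alpha$ are independent.
\item Otherwise take $(s,f)$ itself.
\end{itemize}
An element and its representative have the same value under every
$\varepsilon$-solution that covers both their parts. A solution on the parts of
two representatives extends to $w$. Hence passing to representatives is a
homomorphism $B\times B^{\Gamma_w}\to G^\varepsilon$. Let $h_w$ be its composition
with $h$.

Define $\varphi_w\colon(C_{t,b})^{\Gamma_w}\to C_{t,b}$ by sending a family
$((s,f(\alpha)))_{\alpha\in\Gamma_w}$ with constant first coordinate to
$(s,h_w(s,f))$, and every other family to $(t,b)$. It preserves each $Q_{\bar s}$,
because only families with constant first coordinate occur in that relation of the
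power. It preserves $\pr{Mark}$ because $h(\pr{out})=b$. So it is a polymorphism.

For $w'<w$ define $\mu\colon\Gamma_w\to\ZZ_p$ and $\mu'\colon\Gamma_{w'}\to\ZZ_p$
by $\mu(\alpha)=\alpha(w')$ and $\mu'(\alpha')=\varepsilon(ww')-\alpha'(w)$. Then
$\varphi_w^\mu=\varphi_{w'}^{\mu'}$. Indeed, on an argument with constant first
coordinate, both sides apply $h$ to the same representative. On any other argument
both sides give $(t,b)$, since $\mu$ and $\mu'$ are onto. Now put
$\alpha_w=\sum_{\alpha\in\Gamma_w}\xi_{\varphi_w}(\alpha)\,\alpha$, which lies in
$\Gamma_w$. By (F3),
\[
\alpha_w(w')=\sum_{z\in\ZZ_p}z\,\xi_{\varphi_w^\mu}(z)
=\sum_{z\in\ZZ_p}z\,\xi_{\varphi_{w'}^{\mu'}}(z)
=\varepsilon(ww')-\alpha_{w'}(w).
\]
This is an $\varepsilon$-solution on $H$, a contradiction.
\end{proof}

\subsection{Proofs of the Results on Stratified Rules}\label{app:conclude}

We use the standard fact that an ABox that is consistent with an $\ALC$ TBox
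entails no role atoms beyond its own.

\begin{proof}[Proof of Proposition~\ref{prop:unroll}]
Put $E_0=\emptyset$. Let $S_i$ be the least model of $\prog$ over $D\cup E_i$, and
let $E_{i+1}$ be the set of concept atoms over the domain entailed by
$\tbox\cup S_i$. With fresh copies of the predicates, a rule layer computes $S_i$
and an ontology layer computes $E_{i+1}$. Let $\kb^{(d)}$ consist of these layers
up to $S_d$, with $\pr{goal}$ copied from $S_d$. It is stratified of depth at most
$d$.

The sets $E_i$ increase, and all $S_i$ lie in the closure. If $\tbox$ has $e$
concept names, then $E_{i+1}=E_i$ for some $i\le en$. Take $d=en+1$. If one of
$S_0,\dots,S_{d-1}$ is inconsistent with $\tbox$, then neither $\kb[D]$ nor
$\kb^{(d)}[D]$ has a model. Otherwise $S_d=S_{d-1}$ is the closure, and it is
consistent with $\tbox$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
1. Form one rule layer from $\prog$, the Datalog programs for all concept names,
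and rules that add their answers to the respective concepts. Pass its least model
$S'$ to an ontology layer that holds a renamed copy of $\tbox$. Let $S$ be the
closure. If $S$ is consistent with $\tbox$, then the Datalog programs add no
concept atom to $S$, so $S'\subseteq S$ on the original predicates and $S'$ is
consistent too. If $S'$ is consistent with $\tbox$, then it is closed under
$\prog$ and under the consequences of $\tbox$, so $S\subseteq S'$ and $S$ is
consistent too. Hence either both are inconsistent, or both are consistent and
they agree on the original predicates.

2. We may assume that $k\ge3$. Lemmas~\ref{lem:datalog} and~\ref{lem:gadget} give
a concept name $A$ for which $(\tbox,A)$ has a $k$-gadget for every such $k$. For
$\kb_\star$ use Lemma~\ref{lem:star} instead. Let $c=|\Gamma|(|V|+1)$ and
$m=\lfloor n/c\rfloor$, and assume $m\ge1$. The databases $D_0,\dots,D_m$ have at
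most $n$ constants. By Lemma~\ref{lem:chain} and Proposition~\ref{prop:depth}, the
depth is at least $m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hierarchy}]
Take the unrolling $\kb_\star^{(d)}$, and let $m=d$. For every $k$, its $i$-th
ontology layer derives $A(\pr{key}(i,0))$ on $D_t$ if $i\le t$, and it derives
nothing outside the closure. So it has a model on each $D_t$, and $\pr{goal}$ is
known exactly if $t=d$. By Proposition~\ref{prop:depth}, every stratified
knowledge base that simulates it has depth at least $d$.
\end{proof}

\section{Proofs of the Bounds on Bandwidth}

\subsection{Upper Bound}\label{app:stamps}

Binary numbering of derivation steps is familiar from translations of normal
programs into clauses \citep{Jan04}.

\begin{proof}[Proof of Proposition~\ref{prop:stamps}]
Let $\mathit{At}$ be the set of atoms over the domain and the predicates of
$\ont$, and let $N=O(n^2)$ bound its size. We use three layers, with the indices
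below written into predicate names.

The first layer guesses a chain
$\emptyset=E_0\subseteq E_1\subseteq\dots\subseteq E_N\subseteq\mathit{At}$ and
computes the least model $S_i$ of $\prog$ over $D\cup E_i$ for each $i$. For
$a\in\mathit{At}$, it computes the first index $e(a)$ with $a\in E_{e(a)}$ and the
first index $s(a)$ with $a\in S_{s(a)}$, using $N+1$ if there is none.

The second layer receives these numbers in binary, through one predicate for each
predicate of $\ont$, each of the two numbers, each bit position and each bit
value. The statements $[e(Q(\bar x))=i]$ and $[s(Q(\bar x))=i]$ thus become
conjunctions of atoms. The layer contains renamed copies $\ont'$ and $\ont''$ of
$\ont$, and it receives $S_N\cap\mathit{At}$ over the predicates of $\ont''$. With
fresh predicates $\pr{ok}_Q$ and fresh nullary predicates $\Theta_i$, it also
contains the universal closures of
\begin{align*}
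\Theta_i\land[s(Q(\bar x))=j]&\to Q'(\bar x),\\
[e(Q(\bar x))=i+1]&\to\pr{ok}_Q(\bar x)\lor(\Theta_i\land\lnot Q'(\bar x))
\end{align*}
for all $j\le i<N$ and all predicates $Q$ of $\ont$.

This layer is consistent exactly if $\ont\cup S_N$ is, since all $\Theta_i$ can be
made false and all $\pr{ok}$-atoms true. Suppose it is consistent, and let
$e(a)=i+1\le N$. A model in which the $\pr{ok}$-atom of $a$ is false interprets
the primed predicates as a model of $\ont\cup(S_i\cap\mathit{At})$ that falsifies
$a$. Conversely, any such model extends to a model of the layer in which only
$\Theta_i$ is true and only this $\pr{ok}$-atom is false. So the $\pr{ok}$-atom of
$a$ is known if and only if $\ont\cup S_i\models a$.

The third layer copies $\pr{goal}$ from $S_N$. Its constraints demand that the
$\pr{ok}$-atoms of all $a\in E_N$ are known, and that every atom of $\mathit{At}$
known in the copy $\ont''$ lies in $S_N$. In a completed run, induction on $i$
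shows that each $S_i$ lies in the closure. Also $S_N$ is closed and consistent
with $\ont$, so it equals the closure. Conversely, if the closure is consistent,
then taking $E_{i+1}$ to be the consequences of $\ont\cup S_i$ in $\mathit{At}$
gives a chain that stabilises within $N$ steps, and hence a completed run.

The size is polynomial in $N$, and the number of variables per rule is bounded.
The second layer receives $O(\log N)$ predicates of arity at most two, so the
bandwidth is $O(n^2\log n)$.
\end{proof}

\subsection{Lower Bound}\label{app:band}

We begin with a simple write-once memory code in the sense of \citet{RS82}.

\begin{lemma}\label{lem:wom}
Let $q=2^\rho\ge4$. Given $v_1,\dots,v_{q/4}\in\ZZ_q$, one can compute in time
polynomial in $q$ a chain $R_1\subseteq\dots\subseteq R_{q/4}\subseteq\ZZ_q$ such
that $R_i$ has $2i$ elements and sum $v_i$.
\end{lemma}
\begin{proof}
Put $R_0=\emptyset$ and $v_0=0$. There are at least $q/2-1$ two-element subsets of
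$\ZZ_q$ with sum $v_i-v_{i-1}$, and they are pairwise disjoint. As
$|R_{i-1}|\le q/2-2$, one of them is disjoint from $R_{i-1}$. Add it to obtain
$R_i$.
\end{proof}

\heading{Circuits as ABoxes.}
Take a Boolean circuit with binary gates, and push its negations to the inputs.
Represent each input by two constants, its two literals, joined by $\pr{alt}$.
Represent each disjunction by $\pr{if}$-edges and each conjunction by one
$\pr{left}$-edge and one $\pr{right}$-edge. We may add further $\pr{if}$-edges
that express implications between positive input literals. For the resulting ABox
and each gate $g$:
\begin{itemize}
\item[$(\dagger)$] $A(g)$ is entailed under $\tbox_\star$ if and only if $g$ is
true under every input assignment that satisfies the implications.
\end{itemize}
Indeed, every such assignment gives a model in which $A$ holds exactly for the
true literals and gates. Conversely, the positive literals that are in $A$ in a
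given model define such an assignment. By induction, all literals and gates that
are true under it are in $A$.

\heading{A Gate for a Decidable Language.}
Let $L$ be decided by a deterministic Turing machine with a one-way infinite tape.
We extend $\tbox_\star$ to an ontology $\ont_L$ by the usual encoding of a
computation on a grid, using fresh unary and binary predicates. The ABox supplies
a $\pr{next}$-chain of tape cells. Its first cell, called $\pr{yes}$, holds the
end marker and the initial state. Each of the next $s$ cells is linked, by two
roles, to two gates that compute a bit and its negation. The last cell is marked
as the start of the blank tape. The axioms
\begin{itemize}
\item write the symbol $1$ or $0$ into an input cell if the respective gate is in
$A$, and extend the blank tape indefinitely;
\item give every cell an $\pr{up}$-successor, and state
$\pr{next}(x,y)\land\pr{up}(x,x')\land\pr{up}(y,y')\to\pr{next}(x',y')$;
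\item derive the contents of each row from the row below it;
\item propagate acceptance backwards along $\pr{up}$ and $\pr{next}$, and put the
marked first cell into $A$ when acceptance reaches it.
\end{itemize}
All these axioms are implications between conjunctions of atoms, some with an
existential quantifier in the conclusion. Hence $A(\pr{yes})$ holds in every model
in which $A$ contains the gates that spell a word of $L$, whatever else $A$
contains. Conversely, the model given by an input assignment extends, by attaching
the true computation, to one in which $A(\pr{yes})$ holds exactly if the word is
in $L$. So $(\dagger)$ remains valid under $\ont_L$ for circuits with one
unnegated gate $\pr{yes}$ that tests membership in $L$.

\begin{lemma}[Packing]\label{lem:pack}
Let $L\subseteq\{0,1\}^*$. Suppose that $L$ is in coNP and $\ont=\tbox_\star$, or
that $L$ is decidable and $\ont=\ont_L$. For each $s\ge2$ there are
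$n=2^{\Theta(\sqrt s)}$, $t=\Omega(n^2/\sqrt s)$, and databases $D(\bar x)$ for
$\bar x\in(\{0,1\}^s)^t$, with a common domain of size $n$ and computable in time
polynomial in $n$, such that $\kb(\ont,A)[D(\bar x)]$ has a model in which
$\pr{goal}$ is known if and only if all entries of $\bar x$ are in $L$.
\end{lemma}
\begin{proof}
Put $\rho=\lceil\sqrt s\rceil$, $q=2^\rho$, $m=q/4$ and $\lambda=\rho q$. A
\emph{block} has $\lambda$ cells, arranged as $\rho$ copies of $\ZZ_q$. For a set
$z$ of its cells, write the $\rho$ sums in binary and let $\mathrm{dec}(z)$ be the
first $s$ of these $\rho^2$ bits. Let $h=\lambda q^c$ for a constant $c$ chosen
below. Consider an array of $h$ rows, each made of $h/\lambda$ blocks, and put
\[
t=m\cdot h\cdot h/\lambda=h^2/(4\rho).
\]
Index the entries of $\bar x$ as $x_{i,u,\beta}$, by a round
$i\in\{1,\dots,m\}$, a row $u$ and a block position $\beta$. By
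Lemma~\ref{lem:wom} there are sets of cells $R_i(u,\beta)$, increasing in $i$, of
size $2i\rho$ and with $\mathrm{dec}(R_i(u,\beta))=x_{i,u,\beta}$.

We build a circuit that does not depend on $\bar x$. It has an input $r_u$ for
each row, an input $e_\beta$ for each block position, and an input $v_{\beta,j}$
for each block position and cell $j$. It computes the set $z$ of cells given by
$z_j=\bigvee_\beta(e_\beta\land v_{\beta,j})$, and the gates
\[
\pr{sel}_i=\bigvee_u r_u\ \land\ \bigvee_\beta e_\beta\ \land\ [\,|z|=2i\rho\,],
\qquad
g_i=\bigwedge_{i'\le i}(\lnot\pr{sel}_{i'}\lor\pr{yes})
\]
for $1\le i\le m$. If $\ont=\ont_L$, then $\pr{yes}$ is the special gate applied
to $\mathrm{dec}(z)$. If $\ont=\tbox_\star$, write
$x\in L\Leftrightarrow\forall y\,P(x,y)$, with $y$ of polynomial length and $P$
decidable in polynomial time. We then add inputs $y$ and let $\pr{yes}$ compute
$P(\mathrm{dec}(z),y)$. The circuit has size $O(h)+q^{O(1)}$, where the exponent
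does not depend on $c$. We choose $c$ so that this is $O(h)$.

The domain consists of the constants of the circuit and a new constant $g_0$. So
$n=\Theta(h)=2^{\Theta(\sqrt s)}$ and $t=\Omega(n^2/\sqrt s)$. The database
contains $\pr{Start}(g_0)$ and $\pr{Last}(g_m)$. The file of $g_0$ contains the
ABox of the circuit. In addition, for $1\le i\le m$, the file of $g_{i-1}$
contains the implications $r_u\to v_{\beta,j}$ for all $u$, $\beta$ and
$j\in R_i(u,\beta)$. The union of all files is consistent with $\ont$, as the
assignment that makes all inputs false shows.

Suppose that the open files are those of $g_0,\dots,g_{i-1}$, and consider the
assignments that satisfy their implications. We claim that
$\lnot\pr{sel}_i\lor\pr{yes}$ is true under all of them if and only if all strings
of round $i$ are in $L$. If $\pr{sel}_i$ is true, choose $u$ and $\beta$ with
$r_u$ and $e_\beta$ true. Then $z\supseteq R_i(u,\beta)$, and the two sets have
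the same size. Hence $\mathrm{dec}(z)=x_{i,u,\beta}$, and $\pr{yes}$ is true if
this string is in $L$. Conversely, let $x_{i,u,\beta}\notin L$. Make true only
$r_u$, $e_\beta$ and the inputs implied by $r_u$, and in the coNP case choose $y$
so that $P(x_{i,u,\beta},y)$ fails. Then $\pr{sel}_i$ is true and $\pr{yes}$ is
false. This proves the claim.

By $(\dagger)$ and induction on $i$, if all strings of the rounds up to $i$ are in
$L$, then $g_i$ is opened. If $i$ is the first round with a string outside $L$,
then the files of $g_0,\dots,g_{i-1}$ entail none of $A(g_i),\dots,A(g_m)$. In
that case no further nonempty file is opened, and $\pr{goal}$ is not derived.
\end{proof}

The next step is the covering argument of \citet{FS11}, in the form used by
\citet{DM14}.

\begin{lemma}[Covering]\label{lem:cover}
In the setting of Lemma~\ref{lem:pack}, suppose that $\kb(\ont,A)$ has a
polynomial rewriting of bandwidth $b(n)$. Then $L\cap\{0,1\}^s$ is recognised by a
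nondeterministic circuit of size $2^{O(\sqrt s\,(1+b(n)/n^2))}$.
\end{lemma}
\begin{proof}
Let $Y=L\cap\{0,1\}^s$ and $b=b(n)$. For each $\bar x\in Y^t$ fix a run of
$\kb'_n[D(\bar x)]$ in which $\pr{goal}$ is known. Call the list of inputs of its
ontology layers the \emph{transcript} of $\bar x$. There are at most $2^b$
transcripts, and a transcript determines the outputs of all ontology layers.

Let $Y'\subseteq Y$ be nonempty. Some transcript is shared by at least
$2^{-b}|Y'|^t$ tuples of $(Y')^t$. If $X$ is the set of strings occurring in these
tuples, then $|X|^t\ge2^{-b}|Y'|^t$, so $|X|\ge2^{-b/t}|Y'|$. Start with $Y'=Y$,
record this transcript, remove $X$, and repeat. After $\lceil s2^{b/t}\rceil$
steps at most $2^s\exp(-s)<1$ strings remain. So every member of $Y$ occurs in a
tuple whose transcript has been recorded.

The circuit stores the recorded transcripts together with their outputs,
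restricted to the polynomially many atoms of the ground rules. On input $x$ it
guesses a recorded transcript, a tuple $\bar x$ that contains $x$, and the known
atoms of all rule layers of $\kb'_n[D(\bar x)]$. Using the stored outputs, it
checks that each guess is a dynamic stable model of the respective reduct, that
each ontology layer has the input given by the transcript, and that $\pr{goal}$ is
known.

Every $x\in Y$ is accepted. Conversely, a successful check exhibits a run in which
$\pr{goal}$ is known, so all entries of $\bar x$ are in $L$ by
Lemma~\ref{lem:pack}. The size of the circuit is $n^{O(1)}2^{b/t}$, where
$\log n=O(\sqrt s)$ and $b/t=O(\sqrt s\,b/n^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:band}]
1. There are $2^{O(S\log S)}$ nondeterministic circuits of size at most $S$. So
for all large $s$, some subset of $\{0,1\}^s$ has no such circuit of size at most
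$2^{s/2}$. Taking the lexicographically first such subset for each $s$ defines a
decidable language $L$. Let $\ont_\star=\ont_L$. If $b(n)=o(n^2\log n)$, then
$b(n)/n^2=o(\sqrt s)$ in Lemma~\ref{lem:cover}, and $L$ has nondeterministic
circuits of size $2^{o(s)}$. This is a contradiction.

2. Let $L$ be the set of unsatisfiable 3-CNF formulae, where a formula with $m$
clauses is written with $s=\Theta(m\log m)$ bits. If
$b(n)=o(n^2\log n/\log\log n)$, then $b(n)/n^2=o(\sqrt s/\log s)$.
Lemma~\ref{lem:cover} gives nondeterministic circuits of size
$2^{o(s/\log s)}=2^{o(m)}$, contrary to (H).

The last statement of the theorem follows because a single updatable knowledge
base has bandwidth $O(n^2)$.
\end{proof}

\end{document}
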